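\documentclass{article}
\usepackage{times,fullpage,amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{claim}[theorem]{Claim}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{assumption}[theorem]{Assumption}

\newcommand{\cA}{\mathcal{A}}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cM}{\mathcal{M}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\cU}{\mathcal{U}}
\newcommand{\cW}{\mathcal{W}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\lev}{\operatorname{lev}}
\newcommand{\Fit}{\textnormal{\textsc{Fit}}}
\newcommand{\eps}{\epsilon}

\title{Hierarchical Lifelong Learning at Any Depth\\ with an Auditing Architecture}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
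Deng, Fryer, Juba, Panigrahy and Wang showed that a modular architecture can learn $N$ tasks arranged in an unknown DAG from a stream in which each example is labeled for one task. Their error bound grows by a factor $2dC$ per level, where $d$ is the fan-in and $C$ is the factor by which the module learner amplifies noise. Their number of steps is proportional to the number $K=2^{O(d^2+d\log(N/d))}$ of candidate circuits. We make the dependence on $K$ logarithmic and determine how much the error has to grow on each DAG. When the tasks share an input, the growth is governed by the chain polynomial of the DAG at $C-1$. For an agnostic learner ($C=1$) this is at most $N$, so hierarchies of any depth can be learned from polynomially many examples. For general circuits it is governed by the path polynomial at $C$. For every DAG and every $C\ge 1+1/N$, we show that both quantities are optimal for black-box algorithms up to polynomial factors.
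\end{abstract}

\section{Introduction}

How deep can a hierarchy of learned skills be? A learner that builds new modules on old ones trains each new module on slightly wrong features. The resulting mistakes corrupt the features of the next module, and if their mass is multiplied at every level, polynomially many examples support only logarithmically many levels.

The main theorem of Deng et al.~\cite[Section 5]{deng} has this limitation. It concerns $N$ tasks in an unknown DAG of height $\ell$ and fan-in $d$, built from $G$ atomic modules. Suppose that $M$ examples train a module to error $\alpha$, and that the training method amplifies noise by a factor $C$. Their architecture v2 learns a task of level $L$ to error $(2dC)^L\alpha$ in $O(\ell GMK)$ steps, where $K=2^{O(d^2+d\log(N/d))}$. The error bound is exponential in the depth even for exact empirical risk minimization, which has $C=1$.

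We improve both bounds. The table below summarizes the results. In it $\lambda=O(\log(KNG/\delta))$, and $\Lambda_v\le\Gamma_v$ are weighted counts of the chains and the paths below task $v$ (Section~\ref{sec:amp}). Since $\Gamma_v\le\sum_{i\le L}(dC)^i$, neither exceeds $(2dC)^L$.

\begin{center}
\begin{tabular}{llll}
\hline
result & circuits & steps & error of task $v$ at level $L$\\
\hline
\cite{deng} & general & $O(\ell GMK)$ & $(2dC)^L\alpha$\\
Theorem~\ref{thm:general} & general & $O(\ell G(M+\ell\lambda/\alpha))$ & $10\,\Gamma_v\alpha$\\
Theorem~\ref{thm:main} & shared input & $O(\ell NG(M+N\lambda/\alpha))$ & $400N^2\Lambda_v\alpha$\\
Theorem~\ref{thm:main}, $C=1$ & shared input & $O(\ell NG(M+N\lambda/\alpha))$ & $400N^3\alpha$\\
\hline
\end{tabular}
\end{center}

Our main result is Theorem~\ref{thm:main}. Its case $C=1$ says that agnostically learnable modules on a shared input can be stacked to any depth at polynomial cost. The labels may range over any set, the module learner may be improper, and no teaching order is given. Theorem~\ref{thm:lower} gives matching lower bounds in terms of $\Lambda_v$ and $\Gamma_v$. In particular, a black-box polynomial guarantee for all DAGs is impossible if we allow general circuits, or if $C$ is a constant larger than $1$.

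The closest earlier result for unbounded depth is due to Rivest and Sloan~\cite{rs}. They learn a Boolean circuit one gate per lesson with predictors that either answer correctly or say that they do not know. The idea of training only on the inputs not yet set aside is theirs. Predictors that are never wrong, however, can require exponentially many examples even for rectangles~\cite{kivinen}. Our predictors do make undetected errors, and the work lies in controlling them. Other results for deep compositions use stronger supervision: all intermediate labels on the same example \cite{joshi,daniely}, queries for chosen intermediate states~\cite{rajaraman}, or a teacher who filters the data~\cite{impact}.

\subsection{Overview of the architecture}

An agnostic learner that receives features corrupted on mass $\eta$ returns a predictor with error about $\eta$. The difficulty is that this predictor may err on \emph{different} inputs from the corrupted ones. Two modules can relocate the same inherited errors to two different places, and a task that calls both then sees corruption $2\eta$.

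We counter this by \emph{auditing} each predictor after it is frozen. An audit trains a second predictor for the same task, giving the mistakes of the frozen one $N$ times the weight of the other examples. If the second predictor does better under this weighting, the inputs where the two disagree are excluded from all further training, for every task.

Two facts make this work. First, an excluded region is at most $N+1$ times as heavy as the mistakes it removes, so little is excluded in total. Second, the true module is among the auditor's options, so audits keep removing relocated errors. When $C=1$, almost all surviving errors lie on inputs that were already corrupted, and such errors do not enlarge the corrupted set. The audits are used only in training. The final network has one circuit per task and never abstains.

The step of repeatedly rejecting a disagreement region is adapted from the Rejectron algorithm of Goldwasser, Kalai, Kalai and Montasser~\cite{gkkm} for learning one concept under covariate shift; see also \cite{kk}. Using unequal weights to make an agnostic learner abstain goes back to \cite{kkm}. What we add is the use of this step to confine a module's errors to those of its unknown children, and the accounting across a DAG.

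\section{Model review}\label{sec:model}

Parts of the model in \cite{deng} are stated informally, so we fix a precise version. The space $\cU$ of sketches contains all inputs, outputs and tuples of these. We use the hash table only as an exact dictionary, and we assume measurability throughout.

\begin{definition}[Tasks and dependency DAG]
There are $N\ge2$ tasks. Task $v$ is a function $f_v:\cU\to\cU$ with an input distribution $\cD_v$. An unknown DAG has an edge from $u$ to $v$ when $v$ calls $u$, and then $u$ is a \emph{child} of $v$. We write $u\prec v$ if there is a nonempty path from $u$ to $v$. The level $\lev(v)$ is the length of the longest path ending at $v$. All levels are at most a known $\ell$, with $1\le \ell\le N-1$.
\end{definition}

\begin{definition}[Circuits and contexts]
A \emph{circuit} $w$ is a sequence of at most $d$ gates, each labeled by a task. It is evaluated on an input $x$ using functions $h=(h_u)$ for its labels. A gate labeled $u$ applies $h_u$ to a fixed function of $x$ and the earlier gate outputs. The result $w[h](x)=(c,z)$ consists of a \emph{context} $c$ and an \emph{argument} $z$, both fixed functions of $x$ and the gate outputs.

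The learner knows a list $\cW$ of $K$ circuits. Each task $v$ has an unknown circuit $w_v\in\cW$ whose labels are its children. At most $g_v$ contexts occur in the values of $w_v[f]$, and each such context $c$ has an atomic module $\phi_{v,c}$ from a class $\cM$, with
\[
f_v(x)=\phi_{v,c}(z)\qquad\text{for }(c,z)=w_v[f](x).
\]
\end{definition}

In \cite{deng} the list consists of the choices of children, wiring and context outputs, and $K=2^{O(d^2+d\log(N/d))}$.

\begin{assumption}[No distribution shift]\label{as:shift}
When $w_v[f]$ is evaluated on $x\sim\cD_v$, the input of each gate labeled $u$ has distribution $\cD_u$.
\end{assumption}

Each \emph{step} independently draws a task $v$ and an input $x\sim\cD_v$, and reveals only $(v,x,f_v(x))$. Task $v$ is drawn with probability at least $g_v/G$ for a known $G$, so $\sum_v g_v\le G$. The proof in \cite{deng} takes all atomic modules to be equally frequent. We allow arbitrary context frequencies within a task.

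\begin{assumption}[Robust module learner]\label{as:robust}
There are a number $C\ge1$, a function $M(\cdot,\cdot)$ and an algorithm $\cA$ as follows. For every distribution $P$ on pairs $(z,y)$, every $\phi\in\cM$ and all $\alpha,\delta\in(0,1)$, given at least $M(\alpha,\delta)$ independent examples from $P$, with probability at least $1-\delta$ the algorithm returns a function $\psi$ with
\[
P(\psi(z)\ne y)\le C\cdot P(\phi(z)\ne y)+\alpha .
\]
We call $\cA$ \emph{$C$-robust}. As with the usual sample bounds, we take $\alpha M(\alpha,\delta)$ to be non-increasing in $\alpha$.
\end{assumption}

This is the robustness assumption of \cite[Section 4]{deng}, read in the distribution-free sense of the PAC model. That reading matters, because we run $\cA$ on reweighted data.

\subsection{Two measures of amplification}\label{sec:amp}

The \emph{path polynomial} and the \emph{chain polynomial} of task $v$ are
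\[
\Gamma_v(C)=1+C\sum_{\text{gates of }w_v}\Gamma_{\text{label}}(C),
\qquad
\Lambda_v(C)=\sum_{S}(C-1)^{|S|-1}.
\]
Here $S$ ranges over the nonempty subsets of $\{u:u\preceq v\}$ that are totally ordered by $\prec$, and $0^0=1$. We omit the argument when it is the robustness constant $C$. Let $a_u(C)$ be the contribution of the chains with top element $u$. Then
\begin{equation}\label{eq:rec}
a_v(C)=1+(C-1)\sum_{u\prec v}a_u(C),\qquad
\Lambda_v(C)=\sum_{u\preceq v}a_u(C)=1+C\sum_{u\prec v}a_u(C).
\end{equation}
For example, take layers of $d$ tasks, each calling the whole previous layer. At level $L$ we have $\Gamma_v\ge(dC)^L$. In contrast, $\Lambda_v$ grows like $(1+d(C-1))^L$ when $C>1$, and equals $1+dL$ when $C=1$. The following facts are proved in Appendix~\ref{app:amp}.

\begin{claim}\label{cl:amp}
Let $C'\ge C\ge1$.
\begin{enumerate}
\item[(a)] $\Lambda_v(1)\le N$ and $\Lambda_v(C)\le\Gamma_v(C)\le\sum_{i=0}^{\lev(v)}(dC)^i$.
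\item[(b)] $\Lambda_v(C')\le (C'/C)^N\Lambda_v(C)$ and $\Gamma_v(C')\le (C'/C)^N\Gamma_v(C)$.
\item[(c)] For fixed $C>1$, $d\ge2$ and $1<b<dC$, there are DAGs of fan-in $d$ and arbitrarily large height $\ell$ with $N=O(\ell)$ and $\max_v\Lambda_v(C)=\Omega(b^\ell)$.
\end{enumerate}
\end{claim}

\section{A single task and the fitting routine}\label{sec:fit}

Both of our architectures use one routine, which trains all candidate circuits on the same data and selects one by ordinary validation. Fix $\alpha,\delta\in(0,1)$ and $0<\gamma\le1/5$, and put
\[
\delta_0=\frac{\delta}{10N^2G},\quad M=M(\alpha,\delta_0),\quad
\lambda=\ln\frac{K+1}{\delta_0},\quad
n=\Big\lceil 2GM+\frac{8G\lambda}{\gamma\alpha}\Big\rceil,\quad
\rho=\frac{1+\gamma}{1-\gamma}.
\]
Note that $\rho\le1+5\gamma/2\le3/2$.

The routine $\Fit$ receives a task $v$, a \emph{library} $h$ of predictors for some of the tasks, and a weight $\omega(x)\in[0,1]$ computable from $(x,f_v(x))$. The loss of a predictor $p$ is
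\[
L(p)=\E_{x\sim\cD_v}\big[\omega(x)\one[p(x)\ne f_v(x)]\big].
\]
The routine reads $2n$ steps.
\begin{enumerate}
\item In the first $n$ steps, keep each example of $v$ with probability $\omega(x)$. For each $w\in\cW$ whose labels are in the library, compute $(c,z)=w[h](x)$ on the kept examples and put $(z,f_v(x))$ in the bucket $(v,w,c)$. Run $\cA$ in each nonempty bucket. The \emph{candidate} for $w$ applies the module in bucket $(v,w,c)$ to $z$, and returns a default value if that bucket is empty.
\item Compute the empirical loss $\hat L$ of each candidate on the examples of $v$ in the next $n$ steps. Return a candidate $\tilde h$ minimizing $\hat L$.
\end{enumerate}
Some candidate always exists, since the circuit of a source has no gates. Define the confidence bounds
\[
L^+=\frac{\hat L+\alpha}{1-\gamma},\qquad L^-=\frac{\hat L-\alpha}{1+\gamma}.
\]
They satisfy
\begin{equation}\label{eq:gap}
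L^+=\rho L^-+\frac{2\alpha}{1-\gamma}\le\rho L^-+3\alpha .
\end{equation}
If the library contains every child of $v$, call $x$ \emph{spoiled} when $w_v[h](x)\ne w_v[f](x)$, and let $\beta=\E_{x\sim\cD_v}[\omega(x)\one[x\text{ is spoiled}]]$.

\begin{lemma}[Fitting]\label{lem:fit}
With probability at least $1-5g_v\delta_0$, both of the following hold.
\begin{enumerate}
\item[(a)] $L^-\le L\le L^+$ for every candidate, and for $h_v$ if it is in the library.
\item[(b)] If the library contains every child of $v$, then $L^+(\tilde h)\le\rho C\beta+6\alpha$.
\end{enumerate}
\end{lemma}

The proof is in Appendix~\ref{app:fit}. A \emph{round} consists of $2n$ fresh steps, during which $\Fit$ runs once for every task, in parallel. Libraries and weights depend only on earlier rounds, so the lemma applies conditionally on the past. We use at most $N(N+1)\le2N^2$ rounds. Hence the conclusions of the lemma hold in every call, except with probability $2N^2\cdot5G\delta_0=\delta$. In Sections~\ref{sec:general} and~\ref{sec:main} we argue deterministically on this event.

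\section{General circuits and architecture v2.1}\label{sec:general}

Architecture v2.1 sets $\gamma=1/(5\ell)$ and runs rounds $0,\dots,\ell$. In each round it fits every task with $\omega\equiv1$. The library is empty in round $0$, and afterwards consists of the predictors returned in the previous round.

\begin{theorem}[General circuits]\label{thm:general}
After $O(\ell G(M+\ell\lambda/\alpha))$ steps, with probability at least $1-\delta$, architecture v2.1 has error at most $10\,\Gamma_v\alpha$ on every task $v$.
\end{theorem}

\begin{proof}
We show by induction on the round $t$ that if $\lev(v)\le t$, the predictor returned for $v$ has error at most $6\alpha\rho^{\lev(v)}\Gamma_v$. If $x$ is spoiled, the first gate with a wrong output received its correct input. By Assumption~\ref{as:shift}, $\beta$ is therefore at most the sum, over the gates of $w_v$, of the errors of their library predictors. Lemma~\ref{lem:fit} bounds the new error by
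\[
\rho C\sum_{\text{gates of }w_v}6\alpha\rho^{\lev(v)-1}\Gamma_{\text{label}}+6\alpha\le6\alpha\rho^{\lev(v)}\Gamma_v .
\]
For a source the sum is empty, which covers $t=0$. Finally, $6\rho^\ell\le6\sqrt e<10$.
\end{proof}

\section{Architecture v2.2: Tasks with a shared input}\label{sec:main}

The path polynomial charges a low-level error once for every route by which it can reach $v$. When all modules read the same input, these routes carry the same bad inputs, and we would like to pay for them only once.

\begin{assumption}[Shared input]\label{as:shared}
All $\cD_v$ equal one distribution $\cD$, and every gate of every circuit in $\cW$ is applied to $x$ itself.
\end{assumption}

This is the hierarchical setting of \cite[Section 4]{deng}, extended by the hidden contexts of their Section 5. Modules may read the raw input as well as the outputs of their children. Our architecture \emph{freezes} a task by fixing a predictor $h_v$ for it permanently.

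\begin{theorem}[Learning a DAG by auditing]\label{thm:main}
Let Assumption~\ref{as:shared} hold and let $\eps\in(0,1)$. Architecture v2.2 stops after $O(\ell NG(M+N\lambda/\alpha))$ steps, and with probability at least $1-\delta$:
\begin{enumerate}
\item[(a)] $\Pr_{x\sim\cD}[\,h_v(x)\ne f_v(x)\text{ for some frozen task }v\,]\le\eps$;
\item[(b)] every task $v$ with $400N^2\Lambda_v\alpha\le\eps$ is frozen.
\end{enumerate}
In particular, if $C=1$, then $\alpha=\eps/(400N^3)$ suffices to learn all tasks, whatever the DAG.
\end{theorem}

Set $\gamma=1/(5N)$ and $\theta=\eps/(N(N+1))$. The architecture maintains a \emph{trusted set} $X_t\subseteq\cU$. Initially $X_0=\cU$ and no task is frozen.

\begin{center}
\fbox{\begin{minipage}{0.93\textwidth}
\textbf{Architecture v2.2.} In round $t=0,1,\dots,(\ell+1)(N+1)-1$, the library consists of the predictors frozen in earlier rounds. Handle all tasks $v$ in parallel.
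\begin{itemize}
\item \emph{Training.} If $v$ is not frozen, run $\Fit$ with $\omega(x)=\one[x\in X_t]$. If $L^+(\tilde h)\le\theta$, freeze $h_v=\tilde h$.
\item \emph{Audit.} If $v$ was frozen in an earlier round, run $\Fit$ with
\[
\omega(x)=\one[x\in X_t]\cdot
\begin{cases}1&\text{if }h_v(x)\ne f_v(x),\\ 1/N&\text{otherwise.}\end{cases}
\]
Let $R_{v,t}=\{x\in X_t:\tilde h(x)\ne h_v(x)\}$. \emph{Accept} the audit if $L^+(\tilde h)\le L^-(h_v)$.
\end{itemize}
Obtain $X_{t+1}$ from $X_t$ by removing the sets $R_{v,t}$ of all accepted audits.
\end{minipage}}
\end{center}

The frozen predictors form an acyclic network, since each calls only predictors frozen before it. One pass with at most $N$ module evaluations computes all of them. Membership in $X_t$ is tested by also evaluating the accepted auditors. Thus the running time is $K$ times a polynomial in the number of steps, provided that $\cA$, its hypotheses and the circuits run in polynomial time.

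\subsection{Auditing a frozen task}

Write $\mu_t(S)=\cD(S\cap X_t)$, which is non-increasing in $t$ for each fixed set $S$. For a frozen task let $E_v=\{x:h_v(x)\ne f_v(x)\}$. Once all children of $v$ are frozen, let
\[
B_v=\bigcup_{u\text{ child of }v}E_u .
\]
By Assumption~\ref{as:shared}, every input spoiled for $v$ lies in $B_v$. The set $B_v$ refers to the true children of $v$. Nothing below requires $h_v$ to use the true circuit, or to be frozen after those children.

\begin{claim}[Cost and effect of an audit]\label{cl:audit}
Suppose that $v$ is audited in round $t$.
\begin{enumerate}
\item[(a)] If the audit is accepted, then $\cD(R_{v,t})\le(N+1)\,\cD(R_{v,t}\cap E_v)$.
\item[(b)] If all children of $v$ were frozen before round $t$, then, whether or not the audit is accepted,
\[
\mu_{t+1}(E_v)\le\rho^2C\Big(\mu_t(B_v\cap E_v)+\frac{\mu_t(B_v)}{N}\Big)+12\alpha .
\]
\end{enumerate}
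\end{claim}

\begin{proof}
Let $R=R_{v,t}$. The choice of weights gives $L(h_v)=\mu_t(E_v)$. On $(X_t\cap E_v)\setminus R$ the auditor repeats a wrong answer, and on $R\setminus E_v$ it departs from a right one. Hence
\begin{equation}\label{eq:aud}
L(\tilde h)\ge\mu_t(E_v\setminus R)+\frac{\cD(R\setminus E_v)}{N}.
\end{equation}
If the audit is accepted, then $L(\tilde h)\le L^+(\tilde h)\le L^-(h_v)\le\mu_t(E_v)$. With \eqref{eq:aud} this gives $\cD(R\setminus E_v)\le N\,\cD(R\cap E_v)$, which proves (a).

For (b), an accepted audit gives $\mu_{t+1}(E_v)\le\mu_t(E_v\setminus R)\le L^+(\tilde h)$ by \eqref{eq:aud}. A rejected audit gives, by \eqref{eq:gap},
\[
\mu_{t+1}(E_v)\le L(h_v)\le\rho L^-(h_v)+3\alpha\le\rho L^+(\tilde h)+3\alpha .
\]
In both cases Lemma~\ref{lem:fit}(b) yields $\mu_{t+1}(E_v)\le\rho^2C\beta+12\alpha$. Since spoiled inputs lie in $B_v$, we have $\beta\le\mu_t(B_v\cap E_v)+\mu_t(B_v)/N$.
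\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}(a)]
Let $X_*$ be the final trusted set. For a frozen task $v$, let $Y_v$ be the union of $X_*\cap E_v$ and the sets $R_{v,t}$ of its accepted audits. If $v$ was frozen in round $s$, these sets are disjoint subsets of $X_s$, and the freezing test ensures $\mu_s(E_v)\le\theta$. By Claim~\ref{cl:audit}(a),
\[
\cD(Y_v)\le(N+1)\,\cD(Y_v\cap E_v)\le(N+1)\theta .
\]
Every input outside $X_*$ lies in some $Y_v$. So does every input of $X_*$ on which a frozen predictor errs. The total mass is at most $N(N+1)\theta=\eps$.
\end{proof}

\subsection{Adding one node}

The quantity to track is the trusted mass of $E_v\setminus B_v$, the errors of $v$ that none of its children makes. Put
\[
C'=Ce^{3/N},\qquad t_v=(\lev(v)+1)(N+1).
\]

\begin{lemma}[Inductive lemma]\label{lem:ind}
If $400N^2\Lambda_v(C)\alpha\le\eps$, then $v$ is frozen in a round before $t_v$, and
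\[
\mu_{t_v}(E_v\setminus B_v)\le12\alpha\,a_v(C').
\]
\end{lemma}

\begin{proof}
We use induction on the level. Let $s=\lev(v)(N+1)$. Every $u\prec v$ has $\Lambda_u\le\Lambda_v$ and $t_u\le s$, so the conclusion for $u$ holds by the start of round $s$.

For $x\in B_v$, choose a minimal $u\prec v$ with $x\in E_u$. Then $x\in E_u\setminus B_u$. Consequently, for all $t\ge s$,
\begin{equation}\label{eq:eta}
\mu_t(B_v)\le\sum_{u\prec v}\mu_t(E_u\setminus B_u)\le\eta,
\qquad\text{where }\ \eta=12\alpha\sum_{u\prec v}a_u(C').
\end{equation}
For a source, $B_v$ is empty and $\eta=0$.

Suppose that $v$ is not frozen at the start of round $s$. Its training call then has $\beta\le\eta$. By Lemma~\ref{lem:fit}(b), \eqref{eq:rec} and Claim~\ref{cl:amp}(b),
\[
L^+(\tilde h)\le C'\eta+12\alpha=12\alpha\Lambda_v(C')\le12e^3\alpha\Lambda_v(C)\le\frac{242\,\eps}{400N^2}\le\theta .
\]
So $v$ is frozen by the end of round $s$ in any case.

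Task $v$ is therefore audited in rounds $s+1,\dots,s+N$. The numbers $b_t=\mu_t(B_v\cap E_v)$ for $t\ge s+1$ are non-increasing and lie in $[0,\eta]$. Hence one of these $N$ rounds has $b_t-b_{t+1}\le\eta/N$. For that round, Claim~\ref{cl:audit}(b) and \eqref{eq:eta} give
\begin{align*}
\mu_{t+1}(E_v\setminus B_v)&=\mu_{t+1}(E_v)-b_{t+1}\\
&\le(\rho^2C-1)\,b_t+(\rho^2C+1)\frac{\eta}{N}+12\alpha\\
&\le\big(\rho^2C(1+2/N)-1\big)\eta+12\alpha .
\end{align*}
Since $\rho^2\le e^{1/N}$, this is at most $(C'-1)\eta+12\alpha$, which equals $12\alpha\,a_v(C')$ by \eqref{eq:rec}. As $t+1\le t_v$, monotonicity of $\mu_t$ completes the induction.
\end{proof}

This proves Theorem~\ref{thm:main}(b). The number of steps is $2n(\ell+1)(N+1)$, and the statement for $C=1$ follows from Claim~\ref{cl:amp}(a).

\subsection{Learning networks of halfspaces}

\begin{corollary}\label{cor:half}
Fix $d$, and let $\cD$ be any distribution on $\mathbb{R}^m$. Suppose that each of $N$ equally frequent tasks in an unknown DAG is a linear threshold function of at most $d$ values, each a coordinate of $x$ or the output of another task. With probability $1-\delta$ one can find a network of the same form that computes all $N$ tasks correctly on a $1-\eps$ fraction of inputs. The number of examples and of arithmetic operations is polynomial in $N$, $m$, $1/\eps$ and $\log(1/\delta)$, with no restriction on depth, weights or margins.
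\end{corollary}

\begin{proof}
There is one context per task, so $G=N$, and $K\le(N+m+1)^d$. Empirical risk minimization for halfspaces in $\mathbb{R}^d$ takes polynomial time for fixed $d$. By the VC uniform convergence bound it is $1$-robust with $M(\alpha,\delta)=O((d+\log(1/\delta))/\alpha^2)$. Apply Theorem~\ref{thm:main} with $\ell=N-1$.
\end{proof}

For these networks the bound of \cite{deng} is exponential in the depth. The method of \cite{rs} gives no guarantee even for one gate. Indeed, if $\cD$ is uniform on a circle and all labels are negative, then every unseen point is labeled positive by some consistent halfplane.

\section{Optimality for every DAG}\label{sec:lower}

A \emph{black-box algorithm} has access to $\cM$ only through the stream and through calls to $\cA$. It may submit any finite labeled samples, and it receives the complete table of each returned hypothesis. It has unlimited computing power, and we even tell it the DAG, the true circuits and the input distributions. It finishes by outputting a predictor. Our architectures and those of \cite{deng} are of this kind.

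\begin{theorem}[Lower bound]\label{thm:lower}
Fix a DAG on $N\ge2$ tasks, with one gate per edge, and a task $v$. Let $C\ge1+1/N$, $0<\eps\le1/(24NC)$ and $Q\ge1$. Put $Z=\Lambda_v(C)$ in the shared-input model and $Z=\Gamma_v(C)$ in the general model. There is a sample bound
\[
M(\alpha,\delta)=\operatorname{poly}\big(N,C,\log(Q/\eps)\big)\cdot\frac{\ln(2/\delta)}{\alpha}
\]
with the following property. Suppose that a black-box algorithm makes at most $Q$ calls and reads at most
\[
\frac{Z}{200NC\eps}
\]
steps. Then there is an instance on this DAG, with $G=N$, $K\le N$ and a $C$-robust learner of sample bound $M$, on which its error on $v$ exceeds $\eps$ with probability at least $3/4$.
\end{theorem}

The proof is in Appendix~\ref{app:lower}. Each task is the OR of its children and a hidden random set. That set is just small enough for a $C$-robust learner to ignore it when it is mixed with the inherited errors.

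On these instances our architectures make at most $2N^4$ calls. By Theorems~\ref{thm:general} and~\ref{thm:main}, they reach error $\eps$ on $v$, with any fixed confidence, in $\operatorname{poly}(N,C,\log(Q/\eps))\cdot Z/\eps$ steps. So for $Q\ge2N^4$ the upper and lower bounds agree up to that polynomial factor on every DAG.

For shared inputs and $d\ge2$ this exhibits a sharp transition. If $C\le1+O((\log N)/N)$, the amplification is polynomial in $N$ by Claim~\ref{cl:amp}(a,b). For any constant $C>1$, Claim~\ref{cl:amp}(a,c) shows that its worst-case growth rate per level is exactly $dC$.

\section{Discussion and Future Work}

We have shown that errors in a hierarchy of agnostically learned modules on a shared input need not grow exponentially with depth, even if no example is labeled for more than one task. For weaker module learners and for general circuits, the chain and path polynomials describe the growth that remains.

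Three questions are left open. First, we have not determined the best powers of $N$ in Theorem~\ref{thm:main}. Second, the factor $K$ is gone from the number of steps but remains in the running time; this search contains the problem of learning $d$-juntas. Third, Theorem~\ref{thm:lower} concerns black-box algorithms, so a particular module class may admit better methods.

\appendix

\section{The chain and path polynomials}\label{app:amp}

\begin{proof}[Proof of Claim~\ref{cl:amp}]
(a) At $C=1$ only singletons contribute to $\Lambda_v$. Every $u\prec v$ satisfies $u\preceq u'$ for some child $u'$ of $v$. So \eqref{eq:rec} gives
\[
\Lambda_v\le1+C\sum_{u'\text{ child of }v}\Lambda_{u'},
\]
with equality in a tree. The remaining bounds follow by induction on the level.

(b) The polynomial $\Gamma_v$ has nonnegative coefficients and degree less than $N$, which gives its bound. For $\Lambda_v$, put $\kappa=C-1$. The derivative $\Lambda_v'$ has one term $\kappa^{|S|-2}$ for each chain $S$ and each element of $S$ other than its top. Deleting that element leaves a nonempty chain $S'$, and each $S'$ arises in at most $N-|S'|$ ways. Thus
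\[
\Lambda_v'\le\sum_S(N-|S|)\kappa^{|S|-1},\qquad\text{while}\qquad
\kappa\Lambda_v'=\sum_S(|S|-1)\kappa^{|S|-1}.
\]
Adding these gives $C\Lambda_v'(C)\le N\Lambda_v(C)$. Now integrate $(\ln\Lambda_v)'$ from $C$ to $C'$.

(c) Choose $s$ with $\kappa(dC)^s\ge b^{s+1}$. The root of a complete $d$-ary tree of height $s$ has chain polynomial $\Lambda_{\rm tree}\ge(dC)^s$. Stack $j$ such trees, making the root of each the only child of every leaf of the next. The height is $\ell=j(s+1)-1$, and $N=O(\ell)$. A chain is a choice of one possibly empty chain in each tree. Hence the last root $v$ satisfies
\[
1+\kappa\Lambda_v=(1+\kappa\Lambda_{\rm tree})^j\ge b^{\ell+1}. \qedhere
\]
\end{proof}

\section{The fitting routine}\label{app:fit}

We use two standard inequalities. A binomial variable with mean $\mu$ is less than $\mu/2$ with probability at most $e^{-\mu/8}$. If $\hat\mu$ is the average of $m$ independent copies of a $[0,1]$ variable with mean $\mu$, and $0<\gamma\le1$, then
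\begin{equation}\label{eq:bern}
\Pr\big[|\hat\mu-\mu|>\gamma\mu+\alpha\big]\le2e^{-m\gamma\alpha/3}.
\end{equation}
The latter follows from Bernstein's bound $2\exp(-mt^2/(2\mu+2t/3))$ at $t=\gamma\mu+\alpha$, because $\mu\le t/\gamma$.

\begin{proof}[Proof of Lemma~\ref{lem:fit}]
Condition on the first $n$ steps and on the candidates. The number of examples of $v$ in the next $n$ steps has mean at least $n/G\ge8\lambda/(\gamma\alpha)$. It is at least $4\lambda/(\gamma\alpha)$ except with probability $\delta_0$. Applying \eqref{eq:bern} to at most $K+1$ predictors gives (a), with a further failure probability of $2\delta_0$.

For (b), let $h^*$ be the candidate for the true circuit $w_v$. We split its loss according to the context in $w_v[h](x)$. Inputs sent to a context other than the at most $g_v$ true ones are all spoiled, so their loss is at most their share of $\beta$.

For a true context $c$, let $p_c=\E[\omega(x)\one[x\text{ is sent to }c]]$, and let $\beta_c$ be the part of $p_c$ due to spoiled inputs. If $p_c\le\alpha/g_v$, the context contributes at most $\alpha/g_v$. Otherwise put
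\[
\alpha_c=\alpha\max\{1,\,1/(g_vp_c)\}<1 .
\]
Since $\alpha M(\alpha,\delta_0)$ is non-increasing, $M(\alpha_c,\delta_0)\le g_vp_cM$. The size of the bucket is binomial with mean at least $ng_vp_c/G\ge\max\{2g_vp_cM,\,8\lambda\}$. It is therefore at least $M(\alpha_c,\delta_0)$ except with probability $\delta_0$.

Given its size, the bucket is an independent sample from a distribution on which $\phi_{v,c}$ has error at most $\beta_c/p_c$. By Assumption~\ref{as:robust}, except with a further probability $\delta_0$, the context contributes at most
\[
C\beta_c+p_c\alpha_c\le C\beta_c+\alpha p_c+\alpha/g_v .
\]
Summing over contexts gives $L(h^*)\le C\beta+2\alpha$. By the choice of $\tilde h$, \eqref{eq:gap} and (a),
\[
L^+(\tilde h)\le L^+(h^*)\le\rho L(h^*)+3\alpha\le\rho C\beta+6\alpha .
\]
The total failure probability is at most $(3+2g_v)\delta_0\le5g_v\delta_0$.
\end{proof}

\section{The lower bound}\label{app:lower}

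We prove Theorem~\ref{thm:lower} for both models at once. As is usual in oracle lower bounds (see \cite{dp} for a recent example), we compare the real oracle with one that carries no information about the instance. We use the following extension of the Chernoff bound \cite{ps,ik}. If Boolean variables $Y_1,\dots,Y_r$ satisfy $\Pr[Y_i=1\text{ for all }i\in I]\le p^{|I|}$ for every $I$, then for $\Delta>0$,
\begin{equation}\label{eq:ps}
\Pr\Big[\sum_iY_i\ge(p+\Delta)r\Big]\le e^{-2\Delta^2r}.
\end{equation}
Set
\[
\Delta=\frac1{4NC},\qquad \frac1{C_0}=\frac1C+4\Delta,\qquad \frac1{C_1}=\frac1C+\Delta,\qquad q=1-\frac1{C_0}.
\]
Then $1\le C_0=C/(1+1/N)\le C_1\le C$. Also $1-1/C_1=q+3\Delta$ and $6\eps\le\Delta$. Further set
\[
T=\Big\lfloor\frac{Z}{200NC\eps}\Big\rfloor,\qquad
n_0=\big\lceil10(T^2+\eps^{-2})\big\rceil,\qquad
k=\Big\lceil\Delta^{-2}\ln\frac{10QN}{\Delta}\Big\rceil .
\]
We may give the algorithm $T$ examples at the outset.

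\subsection{The instance}

Inputs are uniform on $\Omega=[n_0]\times\mathbb{Z}_m$, and $x+s$ denotes a shift of the second coordinate. Each edge of the DAG has a shift. In the shared-input model, $m=1$ and all shifts are $0$. In the general model, the edges have shifts $1,2,4,\dots$ and $m=2^{\#\text{edges}}$. The gate of an edge with shift $s$ reads $x+s$, so Assumption~\ref{as:shift} holds. Tasks are drawn uniformly and each has one context. In this appendix the letter $w$ denotes a task.

Let $\cP(w)$ be the set of pairs $(u,s)$ such that some path from $u$ to $w$, possibly empty, has total shift $s$. In the shared-input model it has one element for each $u\preceq w$. In the general model it has one element for each path ending at $w$. Define
\[
a_w=1+(C_0-1)\sum_{(u,s)\in\cP(w),\,u\ne w}a_u,\qquad Z_w=\sum_{(u,s)\in\cP(w)}a_u .
\]
Then $Z_w=1+C_0(Z_w-a_w)$, and so $a_w\le1+qZ_w$. In the shared-input model $Z_w=\Lambda_w(C_0)$ by \eqref{eq:rec}. In the general model $Z_w-a_w$ is the sum of $Z_u$ over the children $u$ of $w$, so $Z_w=\Gamma_w(C_0)$. In both cases Claim~\ref{cl:amp}(b) gives $Z_v\ge Z/e$.

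Put $\xi=3\eps/Z_v$. Let $p_u=\xi a_u$ for $u\preceq v$, and $p_u=0$ for the other tasks. Choose sets $S_u\subseteq\Omega$ by including each point in $S_u$ with probability $p_u$, all independently. For $J\subseteq\Omega$ define
\[
\psi_J(x,b)=b\vee\one[x\in J]\qquad(x\in\Omega,\ b\in\{0,1\}),
\]
with value $0$ on arguments of any other form. Let $\cM=\{\psi_{S_u}\}_u$. Task $w$ applies $\psi_{S_w}$ to $(x,b)$, where $b$ is the OR of its gate outputs ($b=0$ for a source). Therefore
\[
f_w(x)=\bigvee_{(u,s)\in\cP(w)}\one[x+s\in S_u].
\]
Call the membership bits in this OR the \emph{block} of $(w,x)$.

Let $\sigma_w=\sum_{(u,s)\in\cP(w)}p_u$. We have $\sigma_u\le\sigma_w$ whenever $u\preceq w$. For $u\preceq v$ we have $\sigma_u=\xi Z_u\le3\eps$ and $p_u\le\xi+q\sigma_u$. Over the choice of the sets, $P_w=\Pr[f_w(x)=1]$ satisfies
\begin{equation}\label{eq:P}
\frac{\sigma_w}{1+\sigma_w}\le1-e^{-\sigma_w}\le P_w\le\sigma_w .
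\end{equation}

\subsection{The module learner}

Given a sample, let $\nu(x)$ be the number of copies of $((x,0),1)$ minus the number of copies of $((x,0),0)$. List the points with $\nu(x)>0$ as $x_1,x_2,\dots$ in non-increasing order of $\nu$, breaking ties in a fixed way.

The \emph{blind learner} $\cA_0$ returns $\psi_J$, where $J$ consists of the first $k$ listed points, or all of them if there are fewer. It does not depend on the sets $S_u$. The learner $\cA$ gives the same answer unless some member of $\cM$ makes fewer than $1/C_1$ times as many mistakes on the sample. In that case $\cA$ \emph{deviates} and returns a member of $\cM$ with the fewest mistakes.

\begin{claim}
For every choice of the sets $S_u$, the learner $\cA$ is $C$-robust, with a sample bound of the form stated in Theorem~\ref{thm:lower}.
\end{claim}

\begin{proof}
The output lies in $\cH=\cM\cup\{\psi_J:|J|\le k\}$, and its empirical error is at most $C_1$ times that of any $\phi\in\cM$. The size of $\cH$ is at most $H=N+(|\Omega|+1)^k$. Apply \eqref{eq:bern} to every member of $\cH$, with $\gamma=1/(10N)$ and with $\alpha'=\alpha/(3C)$ in place of $\alpha$. Given at least $90NC\ln(2H/\delta)/\alpha$ examples, with probability $1-\delta$ the output has true error at most
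\[
\frac{C_1\big((1+\gamma)\operatorname{err}(\phi)+\alpha'\big)+\alpha'}{1-\gamma}\le C\operatorname{err}(\phi)+\alpha .
\]
Here we used $(1+\gamma)/(1-\gamma)\le1+1/(4N)=C/C_1$. Finally, $\log m\le N^2$ and $Z\le(2NC)^N$, so $\ln H$ is polynomial in $N$, $C$ and $\log(Q/\eps)$.
\end{proof}

\begin{claim}\label{cl:dev}
If $\cA$ deviates, then for some task $u$ and some $r>k$, more than $(q+3\Delta)r$ of the points $x_1,\dots,x_r$ lie in $S_u$.
\end{claim}

\begin{proof}
The number of mistakes of $\psi_J$ is
\[
m_0+\sum_{x\notin J}\max\{\nu(x),0\}+\sum_{x\in J}\max\{-\nu(x),0\},
\]
where $m_0\ge0$ does not depend on $J$. If $\psi_{S_u}$ causes a deviation, then
\[
m_0+\sum_{j>k}\nu(x_j)>C_1\Big(m_0+\sum_j\nu(x_j)\one[x_j\notin S_u]\Big).
\]
Since $C_1\ge1$, it follows that
\[
\sum_j\nu(x_j)\big(\one[j>k]-C_1\one[x_j\notin S_u]\big)>0 .
\]
The weights $\nu(x_j)$ are positive and non-increasing. By summation by parts, some prefix of the bracketed terms has positive sum. For its length $r$ we have
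\[
\max\{r-k,0\}>C_1\,|\{j\le r:x_j\notin S_u\}|.
\]
Thus $r>k$, and fewer than $r/C_1$ of the first $r$ points lie outside $S_u$.
\end{proof}

\subsection{What the examples reveal}

Call the $T$ examples \emph{typical} if their first coordinates are distinct and none is a positive example of a task $w$ with $\sigma_w<\xi/\Delta$. By \eqref{eq:P}, they fail to be typical with probability at most
\[
\frac{T^2}{2n_0}+\frac{T\xi}{\Delta}\le\frac1{20}+\frac{12e}{200}<\frac1{20}+\frac16 .
\]

\begin{claim}\label{cl:post}
Conditioned on any typical examples, $\Pr[I\subseteq S_u]\le(q+2\Delta)^{|I|}$ for every task $u$ and every $I\subseteq\Omega$.
\end{claim}

\begin{proof}
We may assume $u\preceq v$, since otherwise $S_u$ is empty. The blocks of the examples are disjoint. After conditioning they remain independent of each other and of the remaining bits, so it suffices to treat them separately.

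A bit of $S_u$ outside all blocks equals $1$ with probability $p_u\le3\eps\le q+2\Delta$. The bits in the block of a negative example are all $0$. Consider a positive example of a task $w$ whose block contains $i\ge1$ of the bits in question. These bits all equal $1$ with probability $p_u^i/P_w\le(p_u/P_w)^i$. Here $u\preceq w$, so $\sigma_w\ge\max\{\sigma_u,\xi/\Delta\}$. By \eqref{eq:P},
\[
\frac{p_u}{P_w}\le(\xi+q\sigma_u)\Big(1+\frac1{\sigma_w}\Big)\le6\eps+\Delta+q\le q+2\Delta . \qedhere
\]
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:lower}]
Condition on typical examples and on the algorithm's coins, and run it with $\cA_0$ in place of $\cA$, cutting it off if it attempts more than $Q$ calls. Its queries and its output $h$ (a default predictor if it was cut off) are then fixed. By Claims~\ref{cl:dev} and~\ref{cl:post} and \eqref{eq:ps}, the probability that $\cA$ would deviate on one of these queries is at most
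\[
QN\sum_{r>k}e^{-2\Delta^2r}\le\frac{QN\,e^{-2\Delta^2k}}{2\Delta^2}\le\frac1{200}.
\]
If it deviates on none, the run with $\cA$ is identical and also outputs $h$.

At least $0.9n_0$ first coordinates occur in no example. For each such coordinate $i$, consider the fraction of $\{i\}\times\mathbb{Z}_m$ on which $h\ne f_v$. The bits that determine these fractions still have their original distribution. So the fractions are independent, and by \eqref{eq:P} with $\sigma_v=3\eps$, each has mean at least $\min\{P_v,1-P_v\}\ge2\eps$. By Hoeffding's inequality, the probability that their sum is at most $\eps n_0$ is at most $\exp(-2(0.8\eps)^2n_0)\le e^{-12}$.

Altogether, the real run has error greater than $\eps$ except with probability
\[
\frac1{20}+\frac16+\frac1{200}+e^{-12}<\frac14 .
\]
By averaging, the same bound holds for some fixed choice of the sets $S_u$.
\end{proof}

\end{document}
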